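\documentclass[12pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Time-Inconsistent Equilibria for Finite Markov Chains with Distribution-Dependent Costs: A Proof by One Fixed Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Mei and Yin on closed-loop equilibria for finite-state controlled Markov chains with time-inconsistent and distribution-dependent costs. As in their work, the data are bounded and Lipschitz, the running cost is separable, and the Hamiltonian has a unique Lipschitz minimizer. Their two nested fixed-point constructions are replaced by one fixed point of an explicit map, and the nonlinear Hamilton--Jacobi equation is never solved for a prescribed flow of distributions. For each initial distribution, an equilibrium exists on every finite horizon. It is unique under their smallness condition, with the Lipschitz constant of the rates measured in the row-sum norm. A two-state example shows that the threshold in this condition cannot be raised.
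\end{abstract}

\paragraph{Keywords} time-inconsistency, mean-field equilibrium, controlled Markov chain, fixed point.

\section{Introduction}

In many control models from economics and finance, the criterion changes with the time at which it is evaluated. Non-exponential discounting is the standard example. A plan that is optimal today may then be abandoned tomorrow, so one looks for an equilibrium, that is, a strategy which no deviation on a short time interval improves to first order; see \cite{EL,EP}. Closed-loop equilibria are described by a nonlocal Hamilton--Jacobi (HJ) equation \cite{Yong}. When the cost also depends on the law of the state, this equation is coupled with a forward equation, as in mean-field game theory \cite{HMC,LL}.

Mei and Yin \cite{MY} studied this problem for continuous-time chains with finitely many states. Their main result \cite[Theorem 3.11]{MY} gives a unique equilibrium on $[0,T]$ if $\kappa_1\kappa_2\kappa_3T<1$. Here $\kappa_1$ is the Lipschitz constant of the rates, $\kappa_2$ is that of the minimizer of the Hamiltonian, and $\kappa_3$ is that of the HJ solution as a function of the flow of distributions. Their proof has two levels. With the flow frozen, the HJ equation is solved by an iteration on short intervals, which are then joined together. A second iteration acts on the flow and calls the first at each step.

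In this paper, we use one map. Given a candidate value function, choose the strategy that minimizes the Hamiltonian, and return the cost of that strategy along its own flow. Evaluating this map requires only linear equations. One identity for the difference of two costs shows that its fixed points correspond exactly to the equilibria and that it is Lipschitz. Bounded rates make it compact. Schauder's theorem then gives existence, and one inequality gives uniqueness. The solvability theory of the HJ equation, the subdivision of the time interval and both iterations are no longer needed.

Under Assumptions (A), (B), (C) below, which come from \cite{MY}, we obtain existence for every $T$ and every initial law. We obtain uniqueness whenever $\kappa_1\kappa_2\kappa_3T<1$, where $\kappa_3$ may be the best possible constant. The constant $\kappa_1$ must be taken in the row-sum norm; see Remark \ref{rem:compare}. The argument also supplies two steps that are not proved in \cite{MY}: every equilibrium solves the HJ equation, and the cost of the action need not be Lipschitz.

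Most of the ingredients have precedents. Compactness gives existence for time-consistent finite-state games in \cite{GMS}. Mei and Zhu \cite{MZ} apply Schauder's theorem to the flow of a time-inconsistent diffusion, after first solving the HJ equation. The closest works in method are \cite{BWYZ,WZ}, which also need only a linear evaluation step and one fixed point; see \cite{BHWZ} for Markov decision processes without a mean field. These two papers produce relaxed equilibria for nondegenerate diffusions, using parabolic estimates and Young measures, and do not contain the theorem considered here. Our identity \eqref{difference} is a continuous-time form of the performance difference lemma \cite{KL}. Lemma \ref{lem:char} is an analogue of the first-order characterization in \cite{HZ}, and Lebesgue differentiation serves a similar purpose in \cite{HJZ}. Our contribution is the short proof that these ideas yield under the assumptions of \cite{MY}, together with the example.

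Section \ref{sec:pre} fixes the notation and describes the chain. Section \ref{sec:main} defines the equilibrium and proves the theorem. Section \ref{sec:ex} contains the example, and Section \ref{sec:end} closes with a few remarks.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $M=\{1,\dots,m\}$. Functions on $M$ are column vectors with norm $\|h\|=\max_i|h(i)|$, and inequalities between them are componentwise. Matrices carry the induced norm $\|A\|=\max_i\sum_j|A(i,j)|$, so stochastic matrices have norm one. We write $\|\cdot\|_\infty$ for the supremum of the norm over all time variables.

The set $\cP$ of probability row vectors has the metric $d(\rho,\gamma)=\sum_i|\rho(i)-\gamma(i)|$. A \emph{flow} is a continuous curve $\nu:[0,T]\to\cP$, and $d_\infty(\nu,\nu')=\sup_td(\nu_t,\nu_t')$. The action space $U$ has a metric $|\cdot,\cdot|_U$, and $\cU=U^M$ has the metric $d_\cU(u,u')=\max_i|u(i),u'(i)|_U$. As usual, c\`adl\`ag means right-continuous with left limits.

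We use Schauder's theorem in the following form \cite[Corollary 11.2]{GT}: a continuous map of a nonempty closed convex subset of a Banach space into itself has a fixed point if its image is relatively compact.

\subsection{Controlled Markov Chain}

The chain has transition rates $q_t^v(i,j)$ under the action $v$. The admissible actions at $(t,i)$ form a nonempty set $U_t(i)\subset U$. For these actions, $q_t^v(i,j)\ge0$ if $j\ne i$, and $\sum_jq_t^v(i,j)=0$. From each assumption of \cite{MY} we list only the part that is used.

\medskip\noindent{\bf Assumption (A)} If $t_n\downarrow t$, $v_n\in U_{t_n}(i)$ and $v_n\to v\in U_t(i)$, then $q_{t_n}^{v_n}(i,j)\to q_t^v(i,j)$. There are $K_1,\kappa_1>0$ such that, for all $t$, $i$ and $v,v'\in U_t(i)$,
\begin{equation}\label{rates}
|q_t^v(i,i)|\le K_1,\qquad \sum_{j=1}^m|q_t^v(i,j)-q_t^{v'}(i,j)|\le\kappa_1|v,v'|_U .
\end{equation}

A \emph{strategy} is a c\`adl\`ag map $\pi:[0,T]\to\cU$ with $\pi_t(i)\in U_t(i)$. Its generator $Q_t^\pi(i,j)=q_t^{\pi_t(i)}(i,j)$ is right-continuous in $t$ and has norm at most $2K_1$. Its transition matrices $P^\pi_{t,s}$, $t\le s$, are the stochastic matrices solving the Kolmogorov equations
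\begin{equation}\label{kolmogorov}
\partial_sP^\pi_{t,s}=P^\pi_{t,s}Q_s^\pi,\qquad \partial_tP^\pi_{t,s}=-Q_t^\pi P^\pi_{t,s},\qquad P^\pi_{t,t}=I.
\end{equation}
Here and below, solutions are absolutely continuous and differential equations hold almost everywhere.

Fix an arbitrary initial law $\rho\in\cP$. The flow generated by $\pi$ is $\mu_t^\pi=\rho P^\pi_{0,t}$. For two strategies $\pi$ and $\sigma$, differentiating $s\mapsto P^\sigma_{0,s}P^\pi_{s,t}$ gives
$P^\sigma_{0,t}-P^\pi_{0,t}=\int_0^tP^\sigma_{0,s}(Q_s^\sigma-Q_s^\pi)P^\pi_{s,t}\,ds$. Hence
\begin{equation}\label{flow}
d_\infty(\mu^\sigma,\mu^\pi)\le\kappa_1\int_0^Td_\cU(\sigma_s,\pi_s)\,ds .
\end{equation}

\section{The Time-inconsistent Control Problem}\label{sec:main}

We first define the equilibrium, then compare the costs of two strategies, and finally prove the theorem. Assumptions (A), (B), (C) are in force throughout this section.

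\subsection{Definition of the Equilibrium}

As judged at time $\tau\in[0,T]$, the running cost at time $t$ is $\bar f_{\tau,t}(i;\gamma)+\Psi_t(i,v)$ and the terminal cost is $g_\tau(i;\gamma)$. Here $i$ is the state, $v$ the action and $\gamma\in\cP$ the current distribution. As is implicit in \cite{MY}, both parts of the running cost are measurable in $t$ along strategies and flows.

\medskip\noindent{\bf Assumption (B)} For admissible actions, $0\le\Psi\le K_1$. The functions $\bar f$ and $g$ take values in $[0,K_2]$ and are $K_3$-Lipschitz in $\gamma$. For each $h\in\R^m$, the function
\[
v\mapsto\Psi_t(i,v)+\sum_{j=1}^mq_t^v(i,j)h(j)
\]
has a unique minimizer $\psi_t[h](i)$ in $U_t(i)$. This minimizer is continuous in $t$, and $d_\cU(\psi_t[h],\psi_t[h'])\le\kappa_2\|h-h'\|$ for a constant $\kappa_2>0$.

\medskip\noindent{\bf Assumption (C)} For fixed $(t,i,\gamma)$, both $\bar f_{\tau,t}(i;\gamma)$ and $g_\tau(i;\gamma)$ are c\`adl\`ag in $\tau$.

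\medskip
We regard $\bar f_{\tau,t}(\gamma)$ and $g_\tau(\gamma)$ as vectors and put $\Psi_t^\pi(i)=\Psi_t(i,\pi_t(i))$. The cost and the value of a strategy $\pi$ against a flow $\nu$ are the vectors
\begin{equation}\label{cost}
J^{\pi,\nu}_{\tau,t}=\int_t^TP^\pi_{t,s}\big(\bar f_{\tau,s}(\nu_s)+\Psi_s^\pi\big)\,ds+P^\pi_{t,T}\,g_\tau(\nu_T),
\qquad V_t^{\pi,\nu}=J^{\pi,\nu}_{t,t}.
\end{equation}

\begin{definition}[{\cite[Definition 3.1]{MY}}]\label{def:eq}
Let $\pi$ be a strategy and $\nu=\mu^\pi$. The pair $(\rho,\pi)$ is an \emph{equilibrium} if
\[
\limsup_{\e\downarrow0}\frac{V_t^{\sigma^\e,\nu}(i)-V_t^{\pi,\nu}(i)}{\e}\ge0
\]
for all $t<T$, all $i\in M$ and all families of strategies $\sigma^\e$ that agree with $\pi$ outside $[t,t+\e)$.
\end{definition}

The action $\pi_T$ affects neither flows nor costs, so uniqueness always refers to the interval $[0,T)$.

\subsection{Costs against a Given Flow}

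Set
\[
H_t^\pi[h]=\Psi_t^\pi+Q_t^\pi h,\qquad R=(K_1+K_2)T+K_2,\qquad L=\kappa_1\kappa_2R .
\]
Let $\cB$ be the set of c\`adl\`ag functions $\theta:[0,T]\to[0,R]^m$. It is closed and convex in the Banach space of c\`adl\`ag functions with norm $\|\cdot\|_\infty$. For $\theta\in\cB$, Assumption (B) shows that $\psi[\theta]_t:=\psi_t[\theta_t]$ is a strategy and that
\begin{equation}\label{minimal}
H_t^{\psi[\theta]}[\theta_t]\le H_t^\sigma[\theta_t]\qquad\text{for every strategy }\sigma .
\end{equation}

By \eqref{cost}, $J=J^{\pi,\nu}$ takes values in $[0,R]^m$ and is the unique solution of the linear equation
\begin{equation}\label{linear}
\partial_tJ_{\tau,t}+\bar f_{\tau,t}(\nu_t)+H_t^\pi[J_{\tau,t}]=0,\qquad J_{\tau,T}=g_\tau(\nu_T).
\end{equation}
Thus $J$ is Lipschitz in $t$, uniformly in $\tau$. It is c\`adl\`ag in $\tau$ by (C) and dominated convergence. Since $J_{s,s}=J_{s,t}+O(|s-t|)$, it follows that $V^{\pi,\nu}\in\cB$.

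Let $\sigma$ be a second strategy. By \eqref{kolmogorov} and \eqref{linear},
\[
\partial_s\big(P^\sigma_{t,s}J_{\tau,s}\big)=P^\sigma_{t,s}\Big((H_s^\sigma-H_s^\pi)[J_{\tau,s}]-\bar f_{\tau,s}(\nu_s)-\Psi_s^\sigma\Big).
\]
Integration over $[t,T]$ gives the identity on which the proof rests:
\begin{equation}\label{difference}
J^{\sigma,\nu}_{\tau,t}-J^{\pi,\nu}_{\tau,t}=\int_t^TP^\sigma_{t,s}\,(H_s^\sigma-H_s^\pi)[J^{\pi,\nu}_{\tau,s}]\,ds .
\end{equation}
We draw two consequences from it.

\begin{lemma}\label{lem:char}
Let $\pi$ be a strategy, $\nu=\mu^\pi$ and $\theta=V^{\pi,\nu}$. Then $(\rho,\pi)$ is an equilibrium if and only if $\pi=\psi[\theta]$ on $[0,T)$.
\end{lemma}

\begin{proof}
Fix $t<T$, and let $\sigma$ agree with $\pi$ outside $[t,t+\e)$. We have $\|P^\sigma_{t,s}-I\|\le2K_1(s-t)$, and both $J^{\pi,\nu}_{t,s}$ and $\theta_s$ tend to $\theta_t$ as $s\downarrow t$. Since rates and costs are bounded, \eqref{difference} with $\tau=t$ gives, uniformly in $\sigma$,
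\begin{equation}\label{spike}
V_t^{\sigma,\nu}-V_t^{\pi,\nu}=\int_t^{t+\e}(H_s^\sigma-H_s^\pi)[\theta_s]\,ds+o(\e).
\end{equation}
If $\pi=\psi[\theta]$ on $[0,T)$, the integrand is nonnegative by \eqref{minimal}, so $(\rho,\pi)$ is an equilibrium.

Conversely, let $(\rho,\pi)$ be an equilibrium and put $\delta_s=(H_s^\pi-H_s^{\psi[\theta]})[\theta_s]\ge0$. Taking $\sigma=\psi[\theta]$ on $[t,t+\e)$ in \eqref{spike}, we get
\[
\liminf_{\e\downarrow0}\frac1\e\int_t^{t+\e}\delta_s(i)\,ds\le0\qquad\text{for all }t<T,\ i\in M.
\]
By Lebesgue's differentiation theorem, $\delta=0$ almost everywhere. The minimizer is unique, so $\pi=\psi[\theta]$ almost everywhere. Both sides are right-continuous, so they agree on $[0,T)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let $\theta,\theta'\in\cB$, $\pi=\psi[\theta]$ and $\pi'=\psi[\theta']$. For all flows $\nu,\nu'$ and all $\tau,t\in[0,T]$,
\[
\|J^{\pi,\nu}_{\tau,t}-J^{\pi',\nu'}_{\tau,t}\|\le L\int_t^T\|\theta_s-\theta_s'\|\,ds+K_3(1+T)\,d_\infty(\nu,\nu').
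\]
\end{lemma}

\begin{proof}
Fix $s$ and $i$. The affine function $h\mapsto(H_s^{\pi'}-H_s^\pi)[h](i)$ has Lipschitz constant at most $\|Q_s^{\pi'}-Q_s^\pi\|\le\kappa_1\kappa_2\|\theta_s-\theta_s'\|$. By \eqref{minimal}, it is nonnegative at $\theta_s$ and nonpositive at $\theta_s'$. It therefore vanishes somewhere in the cube $[0,R]^m$, and its absolute value on that cube is at most $L\|\theta_s-\theta_s'\|$. Now \eqref{difference} proves the claim for $\nu'=\nu$. By \eqref{cost}, replacing $\nu$ by $\nu'$ changes the cost by at most $K_3(1+T)d_\infty(\nu,\nu')$.
\end{proof}

\subsection{Existence and Uniqueness of the Equilibrium}

It remains to say what $\kappa_3$ is. The HJ equation of \cite{MY} for a flow $\nu$ is \eqref{linear} together with the feedback condition $\pi_t=\psi_t[J_{t,t}]$. Thus its solutions are the pairs $(J^{\pi,\nu},\pi)$ with
\begin{equation}\label{HJ}
\pi=\psi[V^{\pi,\nu}].
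\end{equation}
Call $\kappa_3\ge0$ a \emph{stability constant} if
\begin{equation}\label{stability}
\|J^{\pi,\nu}-J^{\pi',\nu'}\|_\infty\le\kappa_3\,d_\infty(\nu,\nu')
\quad\text{whenever $(\pi,\nu)$ and $(\pi',\nu')$ satisfy \eqref{HJ}.}
\end{equation}
This is the property by which $\kappa_3$ is introduced in \cite[Lemma 3.10]{MY}. It does not presuppose that \eqref{HJ} can be solved for a given $\nu$.

\begin{theorem}\label{thm:main}
Suppose that {\rm(A)}, {\rm(B)}, {\rm(C)} hold, and let $\rho\in\cP$.
\begin{itemize}
\item[\rm(i)] An equilibrium $(\rho,\pi)$ exists, with no restriction on $T$.
\item[\rm(ii)] If $\kappa_1\kappa_2\kappa_3T<1$ for some stability constant $\kappa_3$, then the equilibrium with initial law $\rho$ is unique.
\item[\rm(iii)] Stability constants exist. One of them is $K_3(1+T)e^{LT}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Define $\Gamma:\cB\to\cB$ by
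\[
\Gamma\theta=V^{\pi,\mu^\pi},\qquad\text{where }\pi=\psi[\theta].
\]
If $\Gamma\theta=\theta$, then $(\rho,\psi[\theta])$ is an equilibrium by Lemma \ref{lem:char}. With $b=\kappa_1\kappa_2K_3(1+T)$, Lemma \ref{lem:lip} and \eqref{flow} give
\begin{equation}\label{Gamma}
\|(\Gamma\theta)_t-(\Gamma\theta')_t\|\le L\int_t^T\|\theta_s-\theta_s'\|\,ds+b\int_0^T\|\theta_s-\theta_s'\|\,ds,
\end{equation}
so $\Gamma$ is continuous. Next, write $P=P^\pi$ and $w_t=\int_t^TP_{t,s}\Psi_s^\pi\,ds$. Then
\[
(\Gamma\theta)_t=w_t+\int_t^TP_{t,s}\,\bar f_{t,s}(\rho P_{0,s})\,ds+P_{t,T}\,g_t(\rho P_{0,T}).
\]
If $(P',w')$ corresponds to $\theta'$, this formula yields
\[
\|\Gamma\theta-\Gamma\theta'\|_\infty\le\|w-w'\|_\infty+(1+T)(K_2+K_3)\|P-P'\|_\infty .
\]
By \eqref{kolmogorov} and $\dot w_t=-H_t^\pi[w_t]$, the functions $P$ and $w$ are bounded and Lipschitz in their time variables, uniformly in $\theta$. By the Arzel\`a--Ascoli theorem, every sequence in $\cB$ has a subsequence along which $P$ and $w$ converge uniformly. By the last inequality, so does $\Gamma\theta$. Hence $\Gamma(\cB)$ is relatively compact, and Schauder's theorem gives a fixed point.

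(ii) Let $(\rho,\pi)$ and $(\rho,\pi')$ be equilibria. By Lemma \ref{lem:char}, after changing $\pi_T$ and $\pi_T'$ if necessary, both $(\pi,\mu^\pi)$ and $(\pi',\mu^{\pi'})$ satisfy \eqref{HJ}. Put $\Delta=\|V^{\pi,\mu^\pi}-V^{\pi',\mu^{\pi'}}\|_\infty$. Then \eqref{stability}, \eqref{flow} and (B) give
\[
\Delta\le\kappa_3\,d_\infty(\mu^\pi,\mu^{\pi'})\le\kappa_1\kappa_2\kappa_3T\,\Delta .
\]
Thus $\Delta=0$, and $\pi=\pi'$ by \eqref{HJ}.

(iii) Let $(\pi,\nu)$ and $(\pi',\nu')$ satisfy \eqref{HJ}. The function $u(t)=\sup_\tau\|J^{\pi,\nu}_{\tau,t}-J^{\pi',\nu'}_{\tau,t}\|$ is Lipschitz. Lemma \ref{lem:lip}, with $\theta=V^{\pi,\nu}$ and $\theta'=V^{\pi',\nu'}$, gives
\[
u(t)\le K_3(1+T)\,d_\infty(\nu,\nu')+L\int_t^Tu(s)\,ds .
\]
Gronwall's inequality finishes the proof.
\end{proof}

\begin{remark}\label{rem:compare}
Assumption (A3) of \cite{MY} states the Lipschitz bound on the rates entry by entry. The estimate in \cite[Lemma 2.4]{MY}, through which $\kappa_1$ enters the smallness condition, needs it for row sums, as in \eqref{rates}. With that reading, Theorem \ref{thm:main} gives \cite[Theorem 3.11]{MY} for every valid choice of $\kappa_3$.

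If only an entrywise constant $\hat\kappa_1$ is given, then \eqref{rates} holds with $\kappa_1=m\hat\kappa_1$. Since $m\kappa_3$ is again a stability constant, the statement in \cite{MY} holds as printed once its unspecified third constant is taken to be $m\kappa_3$. Some such adjustment is necessary. Section \ref{sec:ex} shows that uniqueness can fail if $\hat\kappa_1$ is combined with the smallest stability constant.
\end{remark}

\begin{remark}\label{rem:banach}
If the smallness condition holds with the explicit constant in (iii), even compactness can be dropped. The condition then reads $bTe^{LT}<1$ and implies $b(e^{LT}-1)<L$. Choose $\lambda>L$ with $b(e^{\lambda T}-1)\le L$. If $\|\theta_s-\theta_s'\|\le ce^{\lambda(T-s)}$ for all $s$, the right side of \eqref{Gamma} is at most
\[
\frac c\lambda\Big(L\big(e^{\lambda(T-t)}-1\big)+b\big(e^{\lambda T}-1\big)\Big)\le\frac L\lambda\,ce^{\lambda(T-t)} .
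\]
So $\Gamma$ is a contraction of $\cB$ in the norm $\sup_te^{-\lambda(T-t)}\|\theta_t\|$ of Bielecki \cite{Bie}. In this case Banach's theorem and Lemma \ref{lem:char} give existence and uniqueness at once, and the iterates of $\Gamma$ converge geometrically.
\end{remark}

\section{A Two-state Example}\label{sec:ex}

This section is not used in the proof. It shows that the constants in Theorem \ref{thm:main}(ii) are the right ones.

Take $m=2$, $T=1$, $U=[0,1]$ and $\rho=(1,0)$. The chain jumps from state $1$ to state $2$ at rate $v$, and state $2$ is absorbing. Fix $z\in(0,1]$, put $c=(2+z)^2/(4+z)\in(1,9/5]$, and let
\[
\Psi_t(i,v)=\frac{v^2}2,\qquad\bar f=0,\qquad g_\tau(1;\gamma)=1+\frac c2\gamma(2),\qquad g_\tau(2;\gamma)=1-\frac c2\gamma(2).
\]
Then $\psi_t[h](1)$ is the projection of $h(1)-h(2)$ onto $[0,1]$, and $\psi_t[h](2)=0$. All assumptions hold, with $\kappa_1=\kappa_2=2$ and entrywise constant $\hat\kappa_1=1$.

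The costs do not depend on $\tau$. Hence \eqref{difference} and \eqref{minimal} show that $J^{\pi,\nu}=\min_\sigma J^{\sigma,\nu}$ whenever \eqref{HJ} holds. Each $J^{\sigma,\nu}$ is $(c/4)$-Lipschitz in $\nu$, and so is the minimum. Thus $\kappa_3=c/4$ is a stability constant.

For $y\in\{0,z\}$, consider the strategy
\[
\pi_t(1)=a_t:=\frac{2y}{2+y(1-t)},\qquad\pi_t(2)=0 .
\]
It gives $\mu_1^\pi(2)=1-\exp(-\int_0^1a_t\,dt)=y(4+y)/(2+y)^2$, so $c\mu_1^\pi(2)=y$ for both values of $y$. By \eqref{linear}, the difference $D_t=V_t^{\pi,\mu^\pi}(1)-V_t^{\pi,\mu^\pi}(2)$ solves
\[
\dot D_t=a_tD_t-\frac{a_t^2}2,\qquad D_1=y.
\]
Since $\dot a_t=a_t^2/2$ and $a_1=y$, the solution of this linear equation is $D=a$, which takes values in $[0,1]$. By Lemma \ref{lem:char}, the two values of $y$ give two different equilibria.

Here $\kappa_1\kappa_2\kappa_3T=c$, which tends to $1$ as $z\downarrow0$. So the number $1$ in Theorem \ref{thm:main}(ii) cannot be replaced by a larger one. Moreover $\hat\kappa_1\kappa_2\kappa_3T=c/2<1$, which proves the last claim of Remark \ref{rem:compare}.

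\section{Concluding Remarks}\label{sec:end}

Under (A), (B), (C), the equilibria with a given initial law correspond to the fixed points of one compact map, and smallness is needed only for uniqueness. The existence proof for arbitrary $T$ uses the finiteness of $M$ in the Arzel\`a--Ascoli step. It would be interesting to know which tightness conditions can replace it when the state space is countable.

\end{document}
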